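# Provably Safe Automated Vehicles in Mixed Multi-Lane Traffic via Revocable Lane Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ma and Kumar designed a protocol under which intelligent vehicles (IVs) share a multi-lane road safely with human-driven vehicles (HVs), although the humans ignore a vehicle entering their lane until it has arrived. At highway speed, their IVs change lane only with hundreds of meters of clearance from every HV behind them. We strengthen their theorem in the same sampled unicycle model, with exact sensing and communication, by making each lane change revocable until it is complete. For any number of vehicles and lanes, unequal braking limits, and a wider class of human rules, we prove that every planner stays feasible, no collision involves an IV, and no human loses its following distance to an IV.

Above explicit speed thresholds, a lane change in steady traffic can be completed when the human behind has exactly its ordinary following distance. No protocol that preserves this distance can accept less. For one HV that is at least as fast as the IV and obeys the original rule, we also give nearly matching bounds on the gap from which completion can be guaranteed. In an example at 30 m/s, the required clearance falls from 268 m to 75.7 m, against a lower bound of 75.3 m.

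## I. INTRODUCTION

Automated vehicles will share roads with human drivers for a long time. A safety proof for this period should ask little of the humans. It should also ask for little road space, because a vehicle that waits for a very large gap will seldom change lane.

Liu, Ma and Kumar [1] meet the first requirement. Their humans attend only to their nearest neighbors and cannot tell IVs from HVs. They regard a vehicle as belonging to its old lane until its lane change is over. The main result, Theorem 4 of [1], states that such HVs are safe with respect to IVs governed by model predictive control (MPC).

The margins of that theorem are large. Let $d_s(v)$ be the stopping distance at speed $v$. An IV stays $d_s$ behind an HV. To change lane it needs $d_s$ to the IVs behind it in both lanes. It also needs $v_{max}T_c+d_s(v_{max})$ to every HV behind it in any lane, where $T_c$ bounds the duration of the maneuver.

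In this paper we remove most of these margins without asking more of the humans. An IV that changes lane always holds a plan for returning to its old lane, and it gives up that lane only on arrival in the new one. We prove the following.

- **Safety (Theorem 2).** All IV–HV and IV–IV pairs are safe, and every MPC stays feasible. The human rule may be that of [1], or a weaker one that gives credit for the leader's speed. IVs may brake harder than HVs, whereas the lane change analysis of [1] uses one braking limit. As in [1], collisions between two HVs are not covered.
- **Near-minimal gaps (Theorem 3).** In steady traffic above explicit speed thresholds, the gaps needed in the target lane exceed the necessary ones only by explicit sampling and steering terms. These terms are at most 1.01 m in our example.
- **Guaranteed completion (Theorem 4).** Under the human rule of [1], and again above speed thresholds, we give gaps from which a lane change succeeds whatever the other vehicles do. Against one HV at least as fast as the IV, we prove a nearly matching lower bound for all controllers.

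The design in [1] builds on Kim and Kumar [2]. It was carried to intersections in [3], which also uses the stronger brakes of IVs to shorten following distances along fixed paths. The multi-vehicle proofs in [4]–[6] require neighbors to respect a reservation or respond to an intruding vehicle, which the humans of [1] do not do. We use the two-lane reservation of [4], [5] among IVs only. Lane changes of a single automated vehicle are verified in [7], [8]. Keeping an evasive maneuver in order to accept smaller gaps is due to Chandru et al. [9]; see also [10]. Stored fallback trajectories are standard in online verification [11], [12] and in contingency MPC for fleets whose members all run the controller [13], [14]. Worst-case comparisons like that of Theorem 4 are used in conflict analysis [15]. Our contribution is a proof that revocable lane changes by any number of IVs are jointly safe among non-yielding humans who also change lanes, together with bounds showing that the resulting target-lane gaps are nearly minimal. We know of no earlier result of this kind.

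Section II treats one lane. Section III gives the multi-lane protocol, proves its safety, and bounds the gaps it needs. Section IV evaluates the bounds, and Section V concludes.

## II. SINGLE LANE SAFETY

There are finitely many vehicles. Each is a unicycle,

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega, \tag{1}$$

whose input $(v,\omega)$ is constant on slots of length $h$. At a sampling instant, $v(j)$ is the speed of vehicle $j$ in the slot just ended. A prime denotes a value at the next instant.

An input is *admissible* if it respects

$$0\le v'\le v_{max},\qquad -bh\le v'-v\le ah,\qquad |\theta|\le\theta_{max},\qquad |\omega|\le\omega_{max}.$$

Here $b=b_I$ for IVs and $b=b_H$ for HVs, with $b_I\ge b_H>0$. Also $a>0$ and $0<\theta_{max}<\pi/2$. The model of [1] has $\omega_{max}=\infty$. Put $\kappa=\cos\theta_{max}$. *Full braking* is the choice $v'=v^-:=(v-bh)^+$. IVs know all positions and speeds, but not the inputs that others are about to apply.

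For $b=b_I$ and $b=b_H$ we write $S_n^I$ and $S_n^H$ for the braking distance $S_n$ below. We also need its full-throttle counterpart $A_n$:

$$S_n(v)=h\sum_{q=1}^n(v-qbh)^+,\quad V_n(v)=\min\{v+nah,v_{max}\},\quad A_n(v)=h\sum_{q=1}^nV_q(v). \tag{2}$$

These functions are nondecreasing in $v$ and $n$, and $S^I_n\le S^H_n$. They satisfy

$$S_{n+1}(v)=hv^-+S_n(v^-),\qquad A_{n+1}(v)=hV_1(v)+A_n(V_1(v)). \tag{3}$$

A vehicle that steers advances by less than its path length. We call $hv'-(x'-x)\ge0$ its *loss* in the slot. Each IV broadcasts an *allowance* $e\ge0$, from which its losses are deducted as they occur. An IV that is not changing lane drives along the center line with $e=0$.

For an IV $c$ and an HV $k$, define from each vehicle's own state

$$\begin{aligned}L_n(c)&=x-e+S^I_n(v), & U_n(c)&=x+S^I_n(v),\\ L_n(k)&=x+\kappa S^H_n(v), & U_n(k)&=x+S^H_n(v), & R_n(k)&=x+A_n(v).\end{aligned} \tag{4}$$

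Thus $L_n$ is a lower bound on the position $n$ slots later, $U_n$ is an upper bound under full braking, and $R_n$ is an unconditional upper bound.

### A. Following by IVs

Fix a minimum separation $d>0$. Write $j\prec l$ if $U_n(j)+d\le L_n(l)$ for all $n\ge0$. This implies $x(j)+d\le x(l)$. The relation is transitive because $L_n\le U_n$.

**MPC for Following.** The IV $c$ minimizes an arbitrary cost over admissible input sequences with $\omega=0$, and applies the first input. For each of its *leaders* $j$, the first speed $v'$ must satisfy

$$x(c)+hv'+S^I_n(v')+d\le L_{n+1}(j)\qquad\text{for all }n\ge0. \tag{5}$$

In a single lane the leaders are the vehicles ahead. Only finitely many $n$ matter, since $S_n$ is eventually constant.

**Lemma 1.** (a) Under admissible inputs, $L'_n\ge L_{n+1}$ for every vehicle, and $R'_n\le R_{n+1}$ for every HV.

(b) Let $c$ be an IV. If $c\prec j$, then full braking satisfies (5). If (5) holds, then $c\prec j$ at the next instant, however the two vehicles steer.

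*Proof.* For an IV, $x'-e'=x-e+hv'$. For an HV, $x+\kappa hv'\le x'\le x+hv'$. Since $v^-\le v'\le V_1(v)$, part (a) follows from (3).

For $v'=v^-$, the left side of (5) equals $U_{n+1}(c)+d$, which gives the first claim of (b). For any $v'$, the left side is at least $U'_n(c)+d$, and the right side is at most $L'_n(j)$. ∎

### B. Integration of HVs

Human spacing is described by a constant $\gamma\in[0,\kappa]$ and a nondecreasing function $D$ with

$$D(0)\ge d,\qquad D(v)\ge hv^-+D(v^-),\quad\text{where }v^-=(v-b_Hh)^+. \tag{6}$$

Iterating (6) gives $D\ge d+S^H_\infty$. The *human following distance* at speed $w$ behind a vehicle of speed $v$ is

$$G(w,v)=\max\{d,\;D(w)-S^I_\infty(\gamma v)\}. \tag{7}$$

For any two vehicles, write $j\lhd l$ if $x(l)-x(j)\ge G(v(j),v(l))$. This test does not depend on their types.

The multi-lane rule of [1] is the case $\gamma=0$ and $D=d+d_s$, where $d_s(v)=(v+b_Hh)^2/(2b_H)$. For point vehicles one can take $D=d_s$ and $d\le b_Hh^2/2$. A positive $\gamma$ allows shorter distances that depend on the leader's speed, of the kind used in [6].

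**Rule for HVs in a Single Lane.** An HV $k$ *follows* $j$ in a slot if either $k\lhd j$ at the end of the slot, or $k$ brakes fully. Each HV follows a nearest vehicle ahead of it.

This rule can always be obeyed. We call a pair of vehicles containing an IV *well spaced* if the rear one is related to the front one by $\prec$ when the rear one is an IV, and by $\lhd$ when it is an HV.

**Lemma 2.** (a) If $j\lhd l$, then for all $n\ge0$,

$$x(j)+S^H_n(v(j))+d\le x(l)+\gamma S^I_n(v(l)). \tag{8}$$

In particular $j\prec l$, provided that $l$ is an HV or $e(l)=0$.

(b) If an HV $k$ satisfies $k\lhd j$ and brakes fully, then $k\lhd j$ at the next instant.

(c) Suppose that $k\lhd j$, that $c$ is an IV ahead of $j$, and that $j,c$ are well spaced. Then $k\lhd c$.

*Proof.* Put $P=x+D(v)$ and $Q=x+S^I_\infty(\gamma v)$, so that $Q\le P$. Then $j\lhd l$ means that $x(j)+d\le x(l)$ and $P(j)\le Q(l)$.

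(a) Let $g_n=x(l)+S^I_n(\gamma v(l))-x(j)-S^H_n(v(j))$. Then $g_0\ge d$, $g_\infty\ge d$, and

$$g_n-g_{n-1}=h(\gamma v(l)-nb_Ih)^+-h(v(j)-nb_Hh)^+.$$

If this increment is negative, then $v(j)-nb_Hh>\gamma v(l)-nb_Ih$. This inequality persists for larger $n$ because $b_I\ge b_H$, so no later increment is positive. Hence $g_n\ge\min\{g_0,g_\infty\}\ge d$. Termwise comparison gives $S^I_n(\gamma v)\le\gamma S^I_n(v)$, which proves (8). The last claim follows from $\gamma\le\kappa$ and $S^I_n\le S^H_n$.

(b) We have $x'(k)\le x(k)+S^H_1(v(k))$ and $x'(j)\ge x(j)+\kappa S^I_1(v(j))$. So (8) with $n=1$ gives $x'(k)+d\le x'(j)$. By (6), $P'(k)\le P(k)$. Put $z=(\gamma v(j)-b_Ih)^+$. Then $\kappa v'(j)\ge\gamma v'(j)\ge z$, and by (3),

$$Q'(j)\ge x(j)+hz+S^I_\infty(z)=Q(j).$$

Therefore $P'(k)\le Q'(j)$.

(c) It suffices to show $Q(j)\le Q(c)$. If $j$ is an HV, then $Q(j)\le P(j)\le Q(c)$. If $j$ is an IV with $v(j)\le v(c)$, the claim follows from $x(j)\le x(c)$.

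If $j$ is an IV with $v(j)>v(c)$, write $Q=U_\infty-F(v)$ for both vehicles, where $F(v)=S^I_\infty(v)-S^I_\infty(\gamma v)$. Each term $(v-qb_Ih)^+-(\gamma v-qb_Ih)^+$ is nondecreasing in $v$, so $F$ is too. The claim now follows from $U_\infty(j)\le U_\infty(c)$. ∎

We state the single lane result so that it also covers a set $\mathcal K$ of HVs that other humans do not notice.

**Theorem 1.** Let $\mathcal V$ be a set of vehicles and $\mathcal K$ a set of further HVs. Suppose that at some instant every pair in $\mathcal V\cup\mathcal K$ containing an IV is well spaced. Suppose that in the next slot:

(i) each IV in $\mathcal V$ satisfies (5) for all members of $\mathcal V\cup\mathcal K$ ahead of it;

(ii) each HV in $\mathcal V\cup\mathcal K$ follows a nearest member of $\mathcal V$ strictly ahead of it, if there is one.

Then all these pairs are well spaced, in the same order, at the next instant.

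*Proof.* Lemma 1(b) covers the pairs whose rear vehicle is an IV. For the others we use induction over the HVs, from front to back.

Let $k\lhd c$, where $k$ is an HV and $c$ is an IV, and let $j$ be the vehicle that $k$ follows. If $k$ brakes fully, apply Lemma 2(b) to $k$ and $c$. Otherwise $k\lhd j$ at the next instant, and we are done if $j=c$. If $j\ne c$, then $j,c$ are well spaced with $j$ in the rear. They remain so, by Lemma 1(b) or by induction. Now apply Lemma 2(c) at the next instant. ∎

For $\mathcal K=\emptyset$, Theorem 1 and Lemma 1(b) give safety and feasibility in one lane for all time.

## III. MULTI-LANE SAFETY

The road has parallel lanes of width $W$. As in [1], a vehicle has a current lane $\beta$ and is in state *free*, *wait* or *processing*. In the last two states it has an adjacent target lane $\alpha$. The label $\beta$ changes only when a lane change is complete. For an IV, completion requires reaching the center line of $\alpha$.

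A vehicle *occupies* the lanes $\Lambda=\{\beta,\alpha\}$ while processing, and $\Lambda=\{\beta\}$ otherwise. Its body stays within these lanes. Subject to this, HVs may steer in any admissible way. IVs learn $\Lambda$ from broadcasts and turn lights.

Each sampling instant has four steps:

1. Lane changes end.
2. HVs start lane changes.
3. IVs start lane changes, one at a time in any order.
4. All vehicles choose their inputs simultaneously.

An execution is *safe* if it has both of the following properties.

**(S1)** If an IV and another vehicle occupy a common lane during a slot, they are at least $d$ apart in $x$, in the same order, at both ends of the slot.

**(S2)** At every instant, each HV $k$ satisfies $k\lhd c$ for every IV $c$ ahead of it with $\beta(c)\in\Lambda(k)$.

Under (S1) the gap inside a slot is at least $d-hv_{max}$, and $d$ should be chosen so that this covers the vehicle size. Property (S2) says that an IV never takes away a human's following distance, by cutting in or by braking. The rule of [1] presupposes this.

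### A. HV Lane Change and IV Following

**Rule for HVs on Several Lanes.**

(H1) For each $\ell\in\Lambda(k)$, the HV $k$ follows a nearest vehicle strictly ahead of it with $\beta=\ell$.

(H2) Among the vehicles with $\beta=\alpha(k)$, let $j$ be a nearest one with $x(j)\ge x(k)$, and let $f$ be a nearest one with $x(f)\le x(k)$. Then $k$ starts a lane change only if $k\lhd j$ and $f\lhd k$.

Conditions on vehicles that do not exist are void. An HV need not react to a vehicle that is still moving into its lane.

**Protocol for IVs When Following.** The leaders of an IV $c$ are the IVs ahead of it that occupy a common lane with it, and the HVs $k$ ahead of it with $\beta(c)\in\Lambda(k)$. In states free and wait, $c$ runs the MPC for Following.

**Lemma 3.** Suppose that an HV $k$ passes the test (H2). Suppose also that among the vehicles with $\beta=\alpha(k)$, every pair containing an IV is well spaced. Then $k$ is well spaced with every IV $c$ that has $\beta(c)=\alpha(k)$.

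*Proof.* If $x(c)\ge x(k)$, then $k\lhd j$, and either $j=c$ or $j$ is behind $c$. In the latter case Lemma 2(c) gives $k\lhd c$.

If $x(c)<x(k)$, then $f\prec k$ by Lemma 2(a). Either $c=f$ or $c\prec f$, so $c\prec k$. ∎

### B. IV Lane Change

For each attempt, an IV $c$ selects an initial allowance $\varepsilon\ge0$ and an integer $N\ge1$. Put

$$T=Nh,\qquad \mu=\frac{(a+b_I)T(T+h)}2,\qquad v_*=\frac{T+h}{2}\Big(b_I+\frac{a+b_H}{\kappa-\gamma}\Big), \tag{9}$$

with $v_*=\infty$ if $\gamma=\kappa$.

A *plan* $\pi$ is a sequence of at most $N$ admissible inputs in which every speed after the first results from full braking. It is a *braking plan* if the first speed does too. Let $x^\pi_n$, for $0\le n\le|\pi|$, be the positions along it.

An HV is on the *home side* of $c$ if all lanes it occupies lie strictly on the side of $\beta(c)$ opposite to $\alpha(c)$. If all speeds of a plan are at least $v_*$, the plan *watches* the HVs that are not on the home side. Otherwise it watches all HVs. A plan is *valid* if it meets two conditions.

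**(P1)** It stays between the center lines of $\beta(c)$ and $\alpha(c)$, ends on the center line of $\beta(c)$ with $\theta=0$, and has total loss at most $e(c)$.

**(P2)** For each watched HV $k$, either $x^\pi_n+d\le L_n(k)$ for all $0\le n\le|\pi|$, or $R_n(k)+d\le x^\pi_n$ for all $0\le n\le|\pi|$.

**MPC for Lane Change.** A processing IV minimizes an arbitrary cost over admissible input sequences. The first input must satisfy (5) for every leader, and it must be the first input of some valid plan. The IV applies this input and stores the rest of that plan.

**Lane Change Protocol.**

*Start (step 3).* A waiting IV may enter processing and set $e=\varepsilon$ if two conditions then hold. It is well spaced with every IV that occupies a common lane with it, and the plan consisting of one slot of straight full braking is valid. It stores that plan.

*Commit (step 1).* A processing IV on the center line of $\alpha$ with $\theta=0$ may commit if it is well spaced with every HV occupying $\alpha$. It sets $\beta=\alpha$ and $e=0$, and becomes free.

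*Revoke (step 1).* A processing IV whose stored plan is empty is on the center line of $\beta$. It sets $e=0$ and returns to wait.

For an HV behind the IV, the commit test is exactly the requirement (S2). The next lemma gives simple sufficient conditions for (P2).

**Lemma 4.** Let $\pi$ be a plan of $c$ that satisfies (P1). Let $k$ be an HV, and put $v=v(c)$ and $w=v(k)$. One of the alternatives in (P2) holds for $k$ in each of these cases:

(a) $c\prec k$, and the first speed of $\pi$ satisfies (5) for $j=k$;

(b) $k\lhd c$ and $v\ge v_*$;

(c) $x(c)-e(c)-x(k)\ge d+((w-v)T+\mu)^+$.

*Proof.* (a) The case $n=0$ follows from $c\prec k$. The other cases follow from (5), since $x^\pi_{n+1}\le x(c)+hv'+S^I_n(v')$.

(b) For $n\le N$, (2) gives

$$A_n(w)-S^H_n(w)\le nh(a+b_H)\frac{T+h}2,\qquad S^I_n(v)\ge nh\Big(v-b_I\frac{T+h}2\Big).$$

So $v\ge v_*$ implies $A_n(w)-S^H_n(w)\le(\kappa-\gamma)S^I_n(v)$. Adding (8), we obtain $R_n(k)+d\le x(c)+\kappa S^I_n(v)\le x^\pi_n$.

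(c) By (P1), $x^\pi_n\ge x(c)-e(c)+S^I_n(v)$. Also

$$A_n(w)-S^I_n(v)\le(w-v)nh+(a+b_I)h^2n(n+1)/2.$$

The right side is convex in $n$, so its maximum on $[0,N]$ is $((w-v)T+\mu)^+$. ∎

**Theorem 2.** Suppose that initially no vehicle is processing. Suppose that in each lane every IV is related by $\prec$, and every HV by $\lhd$, to the next vehicle ahead. Let the HVs use any admissible inputs that obey (H1) and (H2), and let the IVs obey the protocols above. Then every MPC is feasible at every instant. Whichever feasible solutions are applied, the execution satisfies (S1) and (S2) for all time.

*Proof.* We show that every step preserves three properties.

- (J1) Any two IVs that occupy a common lane are well spaced.
- (J2) Any IV $c$ and HV $k$ with $\beta(c)\in\Lambda(k)$ are well spaced.
- (J3) Every processing IV stores a valid, possibly empty, braking plan.

Note that (J2) does not involve any allowance.

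*Initially.* All allowances are zero. By Lemma 2(a) and transitivity, each vehicle is related by $\prec$ to every vehicle ahead in its lane. Lemma 2(c) and induction from front to back then give $k\lhd c$ whenever an HV $k$ is behind an IV $c$ in the same lane. Property (J3) is void.

*Step 1.* Occupied sets only shrink, so no HV becomes watched. Resetting $e$ to zero only raises $L_n$. The only new pairs in (J2) come from commits, and the commit test checks them. After this step all stored plans are nonempty.

*Step 2.* No label $\beta$ changes. So Lemma 3 applies to each starting HV, however many start at once, and (J2) is preserved.

For (J3), suppose that $k$ becomes watched by the stored plan of $c$. Then $k$ has just left the home side, so its target lane is $\beta(c)$. Moreover all speeds of the plan are at least $v_*$. Since it is a nonempty braking plan, $v(c)\ge v_*$. By (J2), either $c\prec k$ or $k\lhd c$. In the first case Lemmas 1(b) and 4(a) give (P2) for $k$. In the second case Lemma 4(b) does.

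*Step 3.* The start test checks the pairs in (J1) that are affected, and it supplies the plan for (J3). Property (J2) is unaffected.

*Step 4.* By (J1) and (J2), each IV $c$ satisfies $c\prec j$ for all its leaders $j$. Full braking therefore satisfies (5). Straight full braking is thus feasible in states free and wait, and the first input of the stored plan is feasible in state processing.

Now let any feasible inputs be applied. Lemma 1(b) preserves (J1). For (J2), apply Theorem 1 to each lane $\ell$, with $\mathcal V$ the vehicles that have $\beta=\ell$, and $\mathcal K$ the processing HVs that have $\alpha=\ell$. In both cases the order of each pair is preserved.

The remainder of a valid plan is a braking plan. It satisfies (P1), because its loss and the allowance decrease by the same amount. It watches no additional HV, and it satisfies (P2) by Lemma 1(a). So (J3) is preserved.

*Safety.* Property (S2) is part of (J2). The pairs in (J1) and (J2) satisfy (S1) by step 4. Every other pair in (S1) consists of a processing IV $c$ and an HV $k$ that occupies $\alpha(c)$. Such an HV is watched. Since $L_1(k)\le x'(k)\le R_1(k)$, the cases $n=0,1$ of (P2) give (S1). ∎

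The initial spacings of [1] satisfy this hypothesis when $d$ is the minimum gap of [1] and all gaps are at least $d$. For two IVs, this follows from $S^I_n(w)-S^I_n(v)\le(w^2-v^2)^+/(2b_I)$.

The theorem asserts nothing about the spacing of two HVs. No IV protocol could prevent all their collisions, since (H2), like the rule of [1], lets two HVs abreast enter an empty lane between them.

### C. Completion and the Smallest Gaps

A protocol that forbids all lane changes is also safe. We now show which lane changes ours permits.

Fix $\bar\theta\in(0,\theta_{max}]$ and an integer $r\ge1$ with $\bar\theta\le rh\omega_{max}$. In the model of [1] we may take $r=1$. Choose

$$\varepsilon=2W\tan(\bar\theta/2),\qquad N\ge3r+1.$$

A *pulse* of height $\varphi\in[0,\bar\theta]$ over $M\ge2r$ slots raises the heading linearly from $0$ to $\varphi$ in the first $r$ slots. It then holds the heading, and lowers it linearly to $0$ in the last $r$ slots. For speeds $u=(u_1,\dots,u_M)$, let $Y(u)$ be the lateral displacement of the pulse of height $\bar\theta$. It is nondecreasing in each speed, and

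$$Y(u)\ge h\sin\bar\theta\,(u_{r+1}+\dots+u_{M-r}). \tag{10}$$

By continuity in $\varphi$, every displacement in $[0,Y(u)]$ is produced by some pulse.

A speed $v$ is *recoverable* if the speeds $(v-qb_Ih)^+$, for $r<q<N$, have $Y\ge W$. Roughly, one lane width can be crossed while braking, as is also assumed in Lemma 2 of [1]. Every speed above a recoverable one is recoverable with the same parameters. Hence $\varepsilon$ and $\mu$ need not grow with speed.

A *profile* is an admissible sequence $u$ of at least $2r$ recoverable speeds with $Y(u)\ge W$.

**Lemma 5.** Let an IV start on the center line of $\beta$ with $\theta=0$ and $e=\varepsilon$. For every profile, some steering brings it to the center line of $\alpha$ with $\theta=0$ and total loss at most $\varepsilon/2$. Each input of this maneuver is the first input of a plan of length $N$ that satisfies (P1).

*Proof.* Use a pulse with displacement $W$, and let $\varphi$ be its height. After any one of its inputs, continue under full braking as follows.

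For $r$ slots, lower the heading by $\varphi/r$ per slot until it is zero, and then keep it zero. The heading of the original pulse is nonnegative and falls no faster than this. So neither the heading nor the speed exceeds that of the original pulse, and the heading is zero by the time that pulse would end. The lateral offset therefore stays in $[0,W]$.

In the remaining $N-1-r$ slots, cancel the offset with a pulse in the opposite direction. This is possible because the speed of the first input is recoverable.

Finally, $1-\cos\theta=\tan(|\theta|/2)\,|\sin\theta|$. So the loss is at most $\tan(\bar\theta/2)$ times the lateral distance traveled. That distance is $W$ for the complete maneuver. It is at most $2W$ for an initial part of the maneuver followed by the return. ∎

Let $\delta(v)=\sup_{n\ge0}\,[hv+S^I_n(v)-\kappa S^H_{n+1}(v)]$. By (5), an IV may hold speed $v$ at a gap $d+\delta(v)$ behind an HV of the same speed. Comparing the sums termwise gives

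$$0\le\delta(v)\le h\sum_{q\ge1}\big((1-\kappa)v+b_Ih-qh(b_I-\kappa b_H)\big)^+\le\frac{((1-\kappa)v+b_Ih)^2}{2(b_I-\kappa b_H)}. \tag{11}$$

Behind an IV $j$ of the same speed, the gap $d+hv+e(j)$ suffices.

**Theorem 3.** Suppose that all vehicles have the same recoverable speed $v$ and none is processing. Let $c$ be a waiting IV with lanes $\beta$ and $\alpha$. Suppose that $v\ge v_*+b_IT$, and that:

(i) each other IV in $\beta$ or $\alpha$ is at least $d+hv$ ahead of $c$, or at least $d+hv+\varepsilon$ behind it;

(ii) each HV in $\beta$ or $\alpha$ is at least $d+\delta(v)$ ahead, or at least $G(v,v)+\varepsilon/2$ behind;

(iii) each HV in a lane beyond $\alpha$ is at least $d+\delta(v)$ ahead, or at least $d+\varepsilon+\mu$ behind.

Then $c$ may start. If the other vehicles keep their states and drive straight at speed $v$, then $c$ may hold speed $v$ and commit after $2r+\lceil W/(hv\sin\bar\theta)\rceil$ slots. It forces no vehicle to slow down. The assumption $v\ge v_*+b_IT$ can be dropped if the condition in (iii) holds for all HVs.

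Conversely, suppose that in a safe execution, under any controller, an IV completes a lane change at speed $v$ among vehicles of speed $v$. Then it is at least $d$ from every vehicle in $\alpha$, and at least $G(v,v)$ from every HV behind it in $\alpha$.

*Proof.* By (10), the constant speed sequence of the stated length is a profile. Use the maneuver of Lemma 5. Relative to the other vehicles, $x(c)-e(c)$ stays fixed, while $x(c)$ falls back by at most $\varepsilon/2$. Hence the following hold throughout.

- For each vehicle $j$ ahead in (i)–(iii), we have $c\prec j$, and both speed $v$ and full braking satisfy (5).
- Each IV $f$ behind in (i) satisfies $f\prec c$, and speed $v$ satisfies its constraint (5) with respect to $c$.
- Each HV $k$ behind in (ii) satisfies $k\lhd c$.
- Each HV behind in (iii) satisfies the condition of Lemma 4(c).

If $v\ge v_*+b_IT$, no plan watches the home side, and Lemma 4 gives (P2) for all other HVs. If instead (iii) holds for all HVs, parts (a) and (c) of Lemma 4 cover them all. In either case the one-slot starting plan and the plans of Lemma 5 are valid. The listed relations also give the spacing required to start and to commit.

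The converse is (S1) and (S2) at the instant of completion. ∎

In Theorem 3 the IV does not know that the others will hold their speed. If they do not, Theorem 2 still applies, but the attempt may have to be revoked. The last result bounds the gap at which this can be avoided.

**Theorem 4.** Let $\gamma=0$ and $\bar\theta=\theta_{max}$. Let $c$ be a waiting IV of speed $v$.

For (a) and (b), suppose that the only other vehicle is an HV $k$ of speed $w\ge v$, driving straight in lane $\alpha$ at a distance $g$ behind $c$. Put

$$\Gamma_n=D(V_n(w))+A_n(w)-A_n(v),\qquad n_0=\min\{n:A_n(v)\sin\theta_{max}\ge W\}.$$

(a) If $g<\Gamma_{n_0}$, then $k$ has a behavior, allowed by its rule, against which no safe controller completes a change into $\alpha$ ahead of $k$.

(b) Suppose that $v$ is recoverable, $v\ge v_*$, and $g\ge\Gamma_{n_0+2r}+\varepsilon/2$. Then the protocol lets $c$ commit ahead of $k$ after $n_0+2r$ slots, whatever $k$ does.

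(c) In any execution covered by Theorem 2, suppose that $u_q=v-qb_Ih$, for $1\le q\le M$, is a profile with $u_M\ge v_*$. Suppose that $c$ passes the IV spacing part of the start test. Suppose also that each HV $k$, of speed $w$, either satisfies $c\prec k$ or is behind $c$ by at least

$$D(V_M(w))+\frac\varepsilon2+\max_{0\le n\le M}\big(A_n(w)-S^I_n(v)\big).$$

Then the protocol lets $c$ commit after $M$ slots, whatever the other vehicles do within their rules.

*Proof.* In (a) and (b), $\Gamma_n$ is nondecreasing in $n$ because $w\ge v$.

(a) Let $k$ drive straight at full throttle. Its rule allows this until $c$ completes a change ahead of it. If that happens after $n$ slots, then $c$ has moved $W$ laterally, so $n\ge n_0$. The gap is then at most

$$g+A_n(v)-A_n(w)=g-\Gamma_n+D(V_n(w))<D(V_n(w)).$$

This violates (S2).

(b) Put $M=n_0+2r$. The speeds $V_1(v),\dots,V_M(v)$ are recoverable and nondecreasing, so they form a profile by (10). Use the maneuver of Lemma 5. After $n\le M$ slots, the gap is at least

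$$g+A_n(v)-\varepsilon/2-A_n(w)\ge D(V_n(w)).$$

Thus $k\lhd c$ and $v(c)\ge v_*$ throughout. The IV has no leaders, all the required plans are valid by Lemma 4(b), and the commit test holds.

(c) Use the maneuver of Lemma 5 for the profile $u$. Since $c$ brakes fully, it satisfies (5) for all leaders, by (J1), (J2) and Lemma 1(b). By the same lemma, each relation $c\prec k$ persists, whichever lanes $k$ occupies. Every other HV stays at least $D(V_M(w))$ behind $c$, so $k\lhd c$ throughout. Parts (a) and (b) of Lemma 4 show that all the required plans are valid, and the commit test holds. ∎

Part (a) shows why revocation is needed. If $w=v<v_{max}$ and $D=d+d_s$, then $\Gamma_{n_0}>D(v)$. A safe protocol that starts from a gap between these two values cannot promise to finish ahead of the HV.

## IV. NUMERICAL RESULTS

We evaluate the bounds with the parameters of [1]: $b_I=8$, $b_H=6$ and $a=4$ m/s², $h=0.01$ s, and $v_{max}=42$ m/s. We use its human rule, $\gamma=0$ and $D=d+d_s$. We set $W=3.5$ m, $\bar\theta=\theta_{max}=0.2$ rad and $r=1$. All speeds are 30 m/s.

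By (10), this speed is recoverable for $N=69$. Then $\varepsilon\approx0.702$ m, $\mu\approx2.90$ m, $v_*\approx6.4$ m/s and $n_0=57$. For Theorem 4(c) we use $M=67$ and $N=88$.

The lane change conditions of [1] use a single deceleration. We evaluate them at 8 m/s², the value more favorable to [1], and take $T_c=v/b_I$ from its Lemma 2.

**Table I. Required gap in excess of $d$, in meters**

| Situation | Protocol of [1] | This paper | Lower bound |
|---|---|---|---|
| IV cruising behind an HV | 75.3 | 0.11 | 0 |
| Lane change, IV behind | 56.5 | 1.01 | 0 |
| Lane change, HV behind in the target lane | 268 | 75.7 | 75.3 |
| Lane change, HV behind beyond the target lane | 268 | 3.61 | none proved |
| Lane change, HV behind on the home side | 268 | no condition | no condition |
| Guaranteed completion, one HV behind | 268 | 88.0 | 87.1 |
| Guaranteed completion, other traffic present | 268 | 92.5 | 87.1 (worst case) |

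These figures use the unlimited yaw rate of [1]. A yaw limit lengthens the return maneuver. For $\omega_{max}=0.2$ rad/s one can take $\bar\theta=0.1$, $r=50$ and $N=371$. Then $v<v_*$, so Theorem 3 imposes (iii) on all HVs, and the clearance to the rear is $\varepsilon+\mu\approx83.2$ m.

## V. CONCLUDING REMARKS

We have shown that the multi-lane safety theorem of [1] holds with much smaller margins, for a wider class of human rules, and for all pairs that contain an IV. The method is to keep every lane change revocable until it is complete. In steady traffic above the stated speed thresholds, the gap to the human behind at completion is the smallest that preserves its following distance.

Some questions remain open. We have not shown that the clearance from HVs beyond the target lane is minimal, and the completion results do not cover speeds that are not recoverable. The protocol also relies on exact sensing, reliable communication, and the convention of [1] that humans in the old lane keep following a vehicle until its lane change is over.
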